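# A short proof of self-concordance for shifted hyperbolic barriers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $p$ be a homogeneous hyperbolic polynomial of degree $m\ge1$, positive on its hyperbolicity cone, and let $a\ge 0$. Lewis and Sendov proved that $-m\log(p(\cdot)-a)$ is an $m^2$-self-concordant barrier on the part of the cone where $p>a$. We give a short proof of this theorem, in which the third derivative is controlled by two polynomial identities and the inequality of arithmetic and geometric means. All degrees and all shifts are treated together. The same argument shows that the multiplier $m$ can be lowered to $(m+1)^2/(4m)$, giving the barrier parameter $(m+1)^2/4$.

## 1. Introduction

**1. Self-concordant barriers.** The interior point theory of Nesterov and Nemirovskii [6] rests on the following notion. Let $Q$ be a nonempty open convex subset of a finite-dimensional real vector space $E$, and let $\vartheta\ge1$. A convex, three times differentiable function $f:Q\to\mathbb R$ is a *$\vartheta$-self-concordant barrier* if, for all $x\in Q$ and $h\in E$,

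$$|D^3f(x)[h,h,h]|\le 2\,(D^2f(x)[h,h])^{3/2},\tag{1}$$

$$f(x_j)\to\infty\ \text{ whenever } x_j\in Q \text{ converges to a point of }\partial Q,\tag{2}$$

$$|Df(x)[h]|\le\sqrt{\vartheta}\,(D^2f(x)[h,h])^{1/2}.\tag{3}$$

When $Q$ is a cone, $f$ is a *$\vartheta$-normal barrier* if, in place of (3), it satisfies $f(tx)=f(x)-\vartheta\log t$ for all $x\in Q$ and $t>0$.

The standard example is $-\log\det(\cdot)$ on the $m\times m$ positive definite matrices. Güler [4] extended it to $-\log p$ for every hyperbolic polynomial $p$, and Lewis and Sendov [5, Theorem 1] extended it further to the shifted functions $-m\log(p(\cdot)-a)$. Their verification of (1) squares both sides, expands the difference as a quartic polynomial, and determines the signs of its five coefficients. In this note we replace that analysis by a few lines of algebra (Lemma 1), which also give a smaller constant.

**2. Hyperbolic polynomials.** Let $p$ be a real polynomial on $E$, homogeneous of degree $m\ge1$. It is *hyperbolic with respect to* $d\in E$ if $p(d)\ne0$ and, for each $x\in E$, all roots of $t\mapsto p(x+td)$ are real. Two examples to keep in mind are:

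(a) $p(x)=x_1\cdots x_m$ on $\mathbb R^m$, with $d=(1,\dots,1)$;

(b) $p(X)=\det X$ on the $m\times m$ symmetric matrices, with $d=I$.

**3. Hyperbolicity cone.** The *hyperbolicity cone* of $p$ is
$$C(p)=\{x\in E: p(x+td)\neq0\text{ for all }t\ge0\}.$$
In example (a) it is the open positive orthant, and in example (b) it is the cone of positive definite matrices.

The only results we use without proof are the following classical facts of Gårding [3] (see also [4, 7]), which underlie [5] as well.

- **(G1)** $C(p)$ is an open convex cone, and it is the connected component of $\{x:p(x)\neq0\}$ containing $d$.
- **(G2)** $p$ is hyperbolic with respect to every $x\in C(p)$.

For $a\ge0$ we write
$$C_{>a}(p)=\{x\in C(p):p(x)>a\}.$$
By (G1), this set is empty if $p(d)<0$, so we assume $p(d)>0$. Then $p$ is positive on $C(p)$ and vanishes on its boundary.

## 2. Main result

All the estimates we need are in one elementary lemma.

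**Lemma 1.** *Let $\vartheta\ge1$ and $s,u,v\ge0$, with $v\le\sqrt\vartheta\,u$. Put $r=\sqrt{(1+s)(u^2+sv^2)}$. Then*

$$(1+s)v\le\sqrt\vartheta\,r,\tag{4}$$

$$(1+s)\big(2u^3+3su^2v+s(1+2s)v^3\big)\le\Big(\sqrt\vartheta+\frac1{\sqrt\vartheta}\Big)r^3.\tag{5}$$

*Proof.* Inequality (4) holds because $(1+s)^2v^2=(1+s)(v^2+sv^2)\le\vartheta r^2$. For (5), put $w=u+sv$. Multiplying out gives

$$r^2-w^2=s(u-v)^2\ge0,\tag{6}$$

$$2u^3+3su^2v+s(1+2s)v^3=2w(u^2+sv^2)+sv(u-v)^2.\tag{7}$$

Hence the left side of (5) equals
$$2wr^2+(1+s)v\,(r^2-w^2)\ \le\ r\Big(2wr+\sqrt\vartheta\,(r^2-w^2)\Big)\ \le\ \Big(\sqrt\vartheta+\frac1{\sqrt\vartheta}\Big)r^3,$$
where we used first (4) and then $2wr\le\sqrt\vartheta\,w^2+r^2/\sqrt\vartheta$. □

The case $k=m$ of the next theorem is the theorem of Lewis and Sendov. This case is allowed because $(m+1)^2\le4m^2$.

**Theorem 1.** *Let $p$ be homogeneous of degree $m\ge1$ and hyperbolic with respect to $d$, with $p(d)>0$. Let $a\ge0$ and $k\ge(m+1)^2/(4m)$. Then*
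$$f(x)=-k\log(p(x)-a)$$
*is a $km$-self-concordant barrier on $C_{>a}(p)$. In particular, $-m\log(p(x)-a)$ is an $m^2$-self-concordant barrier on this set.*

*Proof.* **Step 0.** Fix $x\in C(p)$ and $h\in E$. By (G2), $p(h+tx)=p(x)\prod_{i=1}^m(t+\lambda_i)$ for some real numbers $\lambda_i$. By homogeneity,
$$p(x+\tau h)=p(x)\prod_{i=1}^m(1+\tau\lambda_i).$$
At $\tau=0$, the function $F(\tau)=-\log p(x+\tau h)$ therefore has derivatives
$$F'=-\sum_i\lambda_i,\qquad F''=\sum_i\lambda_i^2,\qquad F'''=-2\sum_i\lambda_i^3.$$
Put $u=\sqrt{F''(0)}$ and $v=|F'(0)|$. The Cauchy–Schwarz inequality and the bounds $|\lambda_i|\le u$ give

$$v\le\sqrt m\,u,\qquad |F'''(0)|\le2u^3.\tag{8}$$

**Step 1.** The set $C_{>a}(p)$ is open and contains all large multiples of $d$. It is convex because $-\log p$ is convex on $C(p)$, by Step 0. A boundary point of $C_{>a}(p)$ lies either in $\partial C(p)$ or in $C(p)\setminus C_{>a}(p)$. In both cases $p\le a$ there, so $p=a$ by continuity. This proves (2).

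**Step 2.** Now let $x\in C_{>a}(p)$. For $\tau$ near $0$, set
$$g(\tau)=-\log\big(p(x+\tau h)-a\big),\qquad s(\tau)=\frac{a}{p(x+\tau h)-a}\ge0.$$
Then $g'=(1+s)F'$ and $s'=sg'=s(1+s)F'$. Differentiating twice more gives

$$g''=(1+s)\big(F''+s(F')^2\big),\qquad g'''=(1+s)\big(F'''+3sF'F''+s(1+2s)(F')^3\big).\tag{9}$$

In particular $g''\ge0$, so $f$ is convex.

**Step 3.** Evaluate everything at $\tau=0$, and apply Lemma 1 with $\vartheta=m$. We have $g''=r^2$ and $|g'|=(1+s)v$. By (8) and (9), $|g'''|$ is at most the left side of (5). Thus
$$|g'|\le\sqrt m\,(g'')^{1/2},\qquad |g'''|\le\frac{m+1}{\sqrt m}\,(g'')^{3/2}\le2\sqrt k\,(g'')^{3/2}.$$
Since $f(x+\tau h)=kg(\tau)$, multiplying by $k$ gives (3), with parameter $km$, and (1). □

*Note 1.* The choice of $w$ is suggested by the case $m=1$. There $u=v$ and $w=r$, and (5) holds with equality. In general, (6) and (7) show that the same square $s(u-v)^2$ measures the departure from this case in both the second derivative and the bound on the third. The proof plays one departure off against the other.

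## 3. Examples and applications

### 3.1. Examples

Take $a=1$ and the smallest value of $k$ allowed in Theorem 1.

(a) The function $-\frac{(m+1)^2}{4m}\log(x_1\cdots x_m-1)$ is an $\frac{(m+1)^2}{4}$-self-concordant barrier on the set of positive vectors with $x_1\cdots x_m>1$.

(b) The function $-\frac{(m+1)^2}{4m}\log(\det X-1)$ is an $\frac{(m+1)^2}{4}$-self-concordant barrier on the set of $m\times m$ positive definite matrices with $\det X>1$.

### 3.2. Application: hyperbolic means

Lewis and Sendov use their theorem to build a barrier for the hypograph of the *hyperbolic mean* $p^{1/m}$, namely
$$H(p)=\{(x,t): x\in C(p),\ 0<t<p(x)^{1/m}\}=\{(x,t):t>0,\ x/t\in C_{>1}(p)\}.$$
The second description shows that $H(p)$ is an open convex cone. Their result [5, Theorem 2], stated with $\mu=400$, follows from Theorem 1 by the conic hull construction of Nesterov and Nemirovskii [6, Proposition 5.1.4]. For completeness we include that standard argument. The best constants for the construction are due to Freund, Jarre and Schaible [2].

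**Theorem 2.** *Let $p$ be as in Theorem 1, and put*
$$\Phi(x,t)=-m\log\Big(\frac{p(x)}{t^m}-1\Big)-2m^2\log t.$$
*For every $\mu\ge256$, the function $\mu\Phi$ is a $2\mu m^2$-normal barrier on $H(p)$.*

*Proof.* The required logarithmic homogeneity is immediate. Next, write
$$\Phi(x,t)=-m\log(p(x)-t^m)-m^2\log t.$$
Both terms are bounded below on bounded subsets of $H(p)$. At a boundary point either $t=0$ or $p(x)=t^m$, so (2) holds.

Fix $(x,t)\in H(p)$ and a direction $(h,\kappa t)$ with $\kappa\in\mathbb R$. Let $f=-m\log(p-1)$ and $\varphi(\sigma)=f\big((x+\sigma(h-\kappa x))/t\big)$. Then
$$\Phi(x+\tau h,\,t+\tau\kappa t)=\varphi\Big(\frac{\tau}{1+\kappa\tau}\Big)-2m^2\log(1+\kappa\tau)-2m^2\log t.$$
At $\tau=0$, the second and third derivatives of this function are
$$\Phi''=\varphi''-2\kappa\varphi'+2m^2\kappa^2,\qquad \Phi'''=\varphi'''-6\kappa\varphi''+6\kappa^2\varphi'-4m^2\kappa^3.$$
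Put $\rho=\sqrt{\varphi''(0)}$ and $y=m|\kappa|$. Theorem 1 gives $|\varphi'|\le m\rho$ and $|\varphi'''|\le2\rho^3$. Hence
$$\Phi''\ge\rho^2-2\rho y+2y^2\ge\max\{y^2,\rho^2/2\},$$
so $\Phi$ is convex, and
$$|\Phi'''|\le2\rho^3+6y\rho^2+6y^2\rho+4y^3\le(16+10\sqrt2)(\Phi'')^{3/2}\le2\sqrt\mu\,(\Phi'')^{3/2}.$$
This is (1) for $\mu\Phi$. □

## 4. Relationship with earlier results

Step 0 is Güler's argument [4] for the case $a=0$, an observation he attributes to Renegar. Formulas (9) and the gradient estimate (4) appear in [5] in different notation: for $a=1$, our $s$ is the reciprocal of their $\alpha$. Identity (6) is an instance of Lagrange's identity.

The contribution of this note is the decomposition (7) and its use together with (6). These replace Step 3 of the proof in [5]: the normalization, the squaring, the quartic expansion, the auxiliary cubic and quadratic polynomials, and the separate check for $m=1$. The case $a=0$ needs no separate treatment either, since it is simply $s=0$.

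A footnote in [5] records Nemirovski's remark that analogous results follow from the general theory in [6, Sect. 5.1]. Coey, Kapelevich and Vielma [1, Proposition 7.1] use that theory to prove that
$$-\log\big((\det X)^{1/m}-t\big)-\log\det X$$
is an $(m+1)$-normal barrier for the hypograph of $(\det X)^{1/m}$. This has a better parameter, but it is a different function from those in Theorems 1 and 2. Hyperbolic barriers are also a topic of Sendov's thesis [8], whose full text we have not compared with this note. We know of no earlier proof of the case $k=m$ of Theorem 1 other than that of Lewis and Sendov.

Finally, among multiples of $-\log(p-a)$ with $a>0$, the quadratic growth of the parameter cannot be avoided in general. Take $p(x)=x^m$ on $\mathbb R$, with $d=1$ and $h=x$, so that every $\lambda_i$ equals $1$. At the point where $s=2/m$, formulas (9) give
$$g''=3(m+2),\qquad g'''=-2(m+2)(m+8).$$
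If $k>0$ and $-k\log(x^m-a)$ satisfies (1), it follows that
$$k\ge\frac{(m+8)^2}{27(m+2)}>\frac m{27}.$$
Moreover $(g')^2/g''=m(1+s)/(1+ms)$ tends to $m$ as $x\to\infty$, so (3) forces $\vartheta\ge km>m^2/27$. The parameter $(m+1)^2/4$ from Theorem 1 is therefore of the right order for this family of barriers.
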